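\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\one}{{\bf 1}}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Truthful Super-Fair Division by a Random Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of a theorem of Mossel and Tamuz. When $k$
  players value an interval by non-atomic probability measures, there
  is a mechanism that is truthful in expectation, always gives a
  truthful player at least $1/k$, and gives her more than $1/k$ in
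  expectation unless all the declared measures coincide.

  The proof consists of a quadratic identity and one application of
  Chebyshev's inequality. It uses neither Lyapunov's theorem nor any
  existence theorem for fair partitions. It also yields more: the
  strict inequality holds in every outcome, and every lie strictly
  lowers the liar's expected utility.
\end{abstract}

\section{Introduction}
A cake is to be shared by $k$ players, each of whom values its pieces
by a probability measure known only to her. The players declare
measures, and a mechanism then chooses a partition, possibly at
random. One would like everybody to receive a fair share, and nobody
to profit from a false declaration.

Mossel and Tamuz~\cite{MT} showed that this can be arranged, and even
in such a way that every player expects to gain from any difference in
tastes. This paper proves their theorem from first principles, using a
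different mechanism.

\subsection{Background}
A partition is {\em fair} if each player values her own piece at $1/k$
or more, and {\em super-fair} if each values it at strictly more than
$1/k$. For non-atomic measures, Neyman~\cite{Neyman} proved that there
is an {\em exact} partition, whose $k$ pieces are all worth $1/k$ to
everybody. Dubins and Spanier~\cite{DS} deduced from Lyapunov's
convexity theorem that a super-fair partition exists as soon as two of
the measures differ. Elementary proofs of the latter fact were given
by Woodall~\cite{Woodall} and by Jank\'o and Jo\'o~\cite{JJ}.

\subsubsection{Truthfulness}
A mechanism is {\em truthful in expectation} if, whatever the others
declare, a player maximizes her expected utility by declaring her true
measure. Handing out the pieces of an exact partition in random order
is such a mechanism~\cite{CLPP,MT}. Br\^anzei and Miltersen~\cite{BM}
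give discrete protocols that are truthful in expectation and
approximately fair.

The super-fair mechanism of~\cite{MT} proposes a random partition with
rational endpoints, and falls back on an exact partition if the
proposal is not super-fair. Its analysis needs Neyman's theorem, the
theorem of Dubins and Spanier, and a lemma that approximates Borel
partitions by rational ones. Woodall's construction can stand in for
the last two, but it leaves the fallback, and hence Neyman's theorem,
in place.

\subsubsection{Scoring rules and rounding}
The probabilities in our mechanism come from the competitive scoring
rules of Kilgour and Gerchak~\cite{KG}, applied to Brier's quadratic
score~\cite{Brier} in the continuous form of Matheson and
Winkler~\cite{MW}. The observation that such rules divide finitely many
homogeneous divisible goods truthfully and fairly is due to Freeman,
Witkowski, Vaughan and Pennock~\cite{FWVP}.

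The plan of fixing truthful probabilities first, and then realizing
them by a lottery all of whose outcomes are good, has been used to
obtain approximate fairness for indivisible
goods~\cite{BT,BFM,MTW}. Ma, Tao and Wang~\cite{MTW} start, as we do,
from a competitive scoring rule. Our rounding step is a form of
approximate purification (see Aumann et al.~\cite{AKRRW}), combined
with a random shift modulo one, a device familiar from numerical
integration~\cite{CP}. No result of these papers is assumed below.

\subsection{Our Results}
As in~\cite[Section~2.2.2]{MT}, the cake is $[0,1)$ and the pieces are
Borel sets. There are $k\geq2$ players. Player $i$ has a true measure
$\mu_i$, declares a measure $\nu_i$, and receives a piece $C_i$.

\begin{theorem}
  \label{thm:main}
  Let the true and the declared measures be non-atomic Borel
  probability measures on $[0,1)$. There is a randomized mechanism
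  that partitions the whole cake and has the following properties.
  \begin{enumerate}
  \item[(i)] Whatever the others declare, $\E[\mu_i(C_i)]$ is
    maximized by declaring $\nu_i=\mu_i$, and by no other declaration.
  \item[(ii)] In every outcome, $\nu_i(C_i)\geq1/k$ for all $i$.
  \item[(iii)] If the declared measures are not all equal, then in
    every outcome $\nu_i(C_i)>1/k$ for all $i$.
  \end{enumerate}
\end{theorem}

This contains the main result of~\cite{MT}, which asserts (i) without
uniqueness, (ii), and (iii) in expectation. Their Theorem~2.8, on
rational partitions, is not needed here, but follows in a few lines
(Corollary~\ref{cor:rational}). Like theirs, our mechanism takes
entire measures as input, and we make no claim about its running time.

Exact partitions can be avoided for a simple reason. Incentives depend
only on the probability with which each point goes to each player. We
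choose these probabilities so that any disagreement gives {\em every}
player a positive expected surplus. A crude rounding, which keeps the
probabilities and loses less than the surplus, is then good enough. If
there is no disagreement then there is only one measure, and we cut
the cake into $k$ intervals of equal value.

\section{A Continuous Truthful Mechanism}
In this section and in the appendix, ``measure'' means a non-atomic
Borel probability measure on $[0,1)$. The distribution function
$F_\nu(t)=\nu([0,t))$ of a measure $\nu$ is continuous on $[0,1]$ and
determines $\nu$.

\subsection{Choosing the Probabilities}
For measures $\mu,\nu$ and a point $x$ of the cake, let
\[
  q_\nu(x)=\int_0^1\bigl(F_\nu(t)-\one_{x<t}\bigr)^2\,dt,
  \qquad
  d(\mu,\nu)=\int_0^1\bigl(F_\nu(t)-F_\mu(t)\bigr)^2\,dt.
\]
The function $q_\nu$ is continuous with values in $[0,1]$, and
$d(\mu,\nu)>0$ unless $\mu=\nu$. When $x$ has law $\mu$, the indicator
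$\one_{x<t}$ has mean $F_\mu(t)$ and variance
$F_\mu(t)(1-F_\mu(t))$. Hence, by Fubini's theorem,
\begin{equation}
  \label{eq:score}
  \int q_\nu\,d\mu=d(\mu,\nu)+\int_0^1F_\mu(t)\bigl(1-F_\mu(t)\bigr)\,dt.
\end{equation}

Given the declarations, player $i$ will receive the point $x$ with
probability
\begin{equation}
  \label{eq:p}
  p_i(x)=\frac1k+\frac1{k^2}\sum_{j\neq i}
  \bigl(q_{\nu_j}(x)-q_{\nu_i}(x)\bigr).
\end{equation}
These numbers are positive, since each of the $k-1$ differences is at
least $-1$. They sum to one, since the differences cancel in
pairs. The last term of~\eqref{eq:score} does not depend on $\nu$, so
for every measure $\mu$
\begin{equation}
  \label{eq:value}
  \int p_i\,d\mu=\frac1k+\frac1{k^2}\sum_{j\neq i}
  \bigl(d(\mu,\nu_j)-d(\mu,\nu_i)\bigr).
\end{equation}

\subsection{The Mechanism}
Attach to each point $x$ a wheel $\T=\mathbb R/\mathbb Z$, on which
player $i$ owns the arc
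\[
  S_i(x)=\bigl[\,p_1(x)+\cdots+p_{i-1}(x),\;p_1(x)+\cdots+p_i(x)\,\bigr)
\]
of length $p_i(x)$. Place a pointer on this wheel at a position
$\theta(x)$, and then turn all the pointers through the same angle
$u$. Giving each point to the owner of the arc under its pointer
partitions the cake into the sets
\[
  C_i(\theta,u)=\{x:\ \theta(x)+u\in S_i(x)\}.
\]

\begin{definition}
  An {\em offset} is a step function $\theta:[0,1)\to\T$. It is {\em
  good} for $\nu_1,\ldots,\nu_k$ if $\nu_i(C_i(\theta,u))\geq1/k$ for
  all $i$ and all $u\in\T$, and all these inequalities are strict
  unless $\nu_1=\cdots=\nu_k$.
\end{definition}

We show below that a good offset always exists.

\begin{mechanism}
  \label{mech:wheel}
  Given the declarations, select a good offset $\theta$ by any fixed
  rule. Draw $U$ uniformly from $\T$, and give player $i$ the piece
  $C_i=C_i(\theta,U)$.
\end{mechanism}

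\subsubsection{Truthfulness}
A player can influence the offset, but the offset has no effect on her
expected utility.

\begin{proposition}
  \label{prop:truth}
  In Mechanism~\ref{mech:wheel}, whatever the others declare,
  $\nu_i=\mu_i$ is the unique maximizer of $\E[\mu_i(C_i)]$.
\end{proposition}
\begin{proof}
  For any $\theta$ and $x$ the point $\theta(x)+U$ is uniform on $\T$,
  so $\P[x\in C_i]=p_i(x)$. By Fubini's theorem,
  $\E[\mu_i(C_i)]=\int p_i\,d\mu_i$. By~\eqref{eq:value}, this depends
  on $\nu_i$ only through the term
  $-\frac{k-1}{k^2}\,d(\mu_i,\nu_i)$, which is zero if $\nu_i=\mu_i$
  and negative otherwise.
\end{proof}

\subsubsection{Fair and super-fair division}
The pointers can be placed so that, for every angle, each player gets
nearly her expected share or more.

\begin{lemma}
  \label{lem:offset}
  Let $\nu_1,\ldots,\nu_k$ be measures, let $p_1,\ldots,p_k$ be any
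  positive Borel functions with sum one, and let $\eps>0$. There is an
  offset $\theta$, constant on each interval $[\frac{l-1}n,\frac ln)$
  for some $n$, such that
  \[
    \nu_i\bigl(C_i(\theta,u)\bigr)>\int p_i\,d\nu_i-\eps
    \qquad\mbox{for all $i$ and all $u\in\T$.}
  \]
\end{lemma}

This is the application of Chebyshev's inequality, and it is carried
out in Appendix~\ref{app:offset}.

\begin{proposition}
  \label{prop:good}
  For any measures $\nu_1,\ldots,\nu_k$ there is a good offset.
\end{proposition}
\begin{proof}
  Suppose the measures are not all equal. Then each $\nu_i$ differs
  from some $\nu_j$, and~\eqref{eq:value} gives
  \begin{equation}
    \label{eq:surplus}
    \int p_i\,d\nu_i-\frac1k=\frac1{k^2}\sum_{j\neq i}d(\nu_i,\nu_j)>0
    \qquad\mbox{for all $i$.}
  \end{equation}
  Apply Lemma~\ref{lem:offset} with $\eps$ the smallest of these $k$
  numbers.

  Suppose they all equal $\nu$, so that
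  $S_i(x)=[\frac{i-1}k,\frac ik)$. As $F_\nu$ is continuous, we can
  cut the cake into $k$ intervals of $\nu$-measure $1/k$. Let
  $\theta=l/k$ on the $l$th interval. For every $u$ the $k$ points
  $l/k+u$ fall one in each arc, so each player receives exactly one
  interval.
\end{proof}

Thus Mechanism~\ref{mech:wheel} is well defined. It satisfies (i) by
Proposition~\ref{prop:truth}, and (ii) and (iii) because its offset is
good. This proves Theorem~\ref{thm:main}.

\section{Rational Partitions}
We also recover Theorem~2.8 of~\cite{MT}. Call a partition {\em
rational} if each of its $k$ pieces is a finite union of intervals
$[a,b)$ with $a,b\in\mathbb Q$.

\begin{corollary}
  \label{cor:rational}
  If the non-atomic Borel probability measures $\mu_1,\ldots,\mu_k$ on
  $[0,1)$ are not all equal, then some rational partition is
  super-fair. Hence a distribution that gives positive mass to every
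  rational partition produces a super-fair one with positive
  probability.
\end{corollary}
\begin{proof}
  Define $p_i$ by~\eqref{eq:p} with $\nu_j=\mu_j$ for all $j$, and let
  $\tilde p_i(x)=p_i(\lfloor rx\rfloor/r)$. By~\eqref{eq:surplus}, the
  continuity of $p_i$ and bounded convergence, for a large integer $r$
  we have $\int\tilde p_i\,d\mu_i>1/k$ for all $i$.
  Lemma~\ref{lem:offset}, applied to the $\tilde p_i$ with a small
  $\eps$, gives an offset for which the sets $C_i(\theta,0)$ form a
  super-fair partition. It is rational, because $\theta$ and the
  $\tilde p_i$ are constant on each interval
  $[\frac{l-1}{nr},\frac l{nr})$.
\end{proof}

\appendix
\section{Existence of an offset that works for every angle}
\label{app:offset}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
  Fix an integer $m\geq3/\eps$, and divide $\T$ into the $m$ {\em
  sectors} $[\frac{s-1}m,\frac sm)$. The functions $F_{\nu_i}$ are
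  uniformly continuous, so for large $n$ each {\em cell}
  $I=[\frac{l-1}n,\frac ln)$ of the cake has $\nu_i(I)<1/(km^3)$ for
  all $i$. Choose the value of $\theta$ on each cell independently and
  uniformly from $\{0,\frac1m,\ldots,\frac{m-1}m\}$.

  For a player $i$ and a sector $J$, let
  \[
    Z_{i,J}=\nu_i\bigl(\{x:\ \theta(x)+J\subseteq S_i(x)\}\bigr).
  \]
  Then $\nu_i(C_i(\theta,u))\geq Z_{i,J}$ for every $u\in J$, so it
  suffices to bound these $km$ random variables from below.

  For each $x$, the set $\theta(x)+J$ is a uniformly random sector,
  and the arc $S_i(x)$ contains at least $mp_i(x)-2$ whole
  sectors. Moreover, $Z_{i,J}$ is a sum of independent contributions,
  one from each cell $I$, lying in $[0,\nu_i(I)]$. Therefore
  \[
    \E[Z_{i,J}]\geq\int p_i\,d\nu_i-\frac2m,
    \qquad
    \Var[Z_{i,J}]\leq\sum_I\nu_i(I)^2<\frac1{km^3}.
  \]
  By Chebyshev's inequality, the event
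  $Z_{i,J}\leq\E[Z_{i,J}]-1/m$ has probability less than $1/(km)$. So
  some $\theta$ avoids all $km$ of these events, and for this $\theta$
  \[
    Z_{i,J}>\int p_i\,d\nu_i-\frac3m\geq\int p_i\,d\nu_i-\eps
    \qquad\mbox{for all $i$ and $J$.}\qedhere
  \]
\end{proof}

\end{document}
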